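# THE EXACT ASYMPTOTIC VALUE OF LABEL-ADAPTIVE AUDITING FOR MENUS OF JUDGE REPAIRS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several recalibrations of an LLM judge can be certified by one shared audit, and recent work allocates its labels in advance to minimize the largest confidence radius. We determine how far adaptive labeling can reduce the worst-case budget. We assume finitely many states and label values, independent sampling within states, and simultaneous intervals whose radius tends to zero. Under squared loss, at every fixed confidence level, the supremum of the saving over all menus is an affine invariant of the label set. It equals 1 for binary or scalar labels, $M/2$ for $M$-class Brier loss, and $d$ for a rubric of $d$ criteria. When the failure probability also tends to zero, we obtain the minimax cost of every menu, with and without adaptivity, including the leading constant. In that regime, $K$ repairs permit a saving of at most an explicit factor $\gamma_K$, which equals $\pi^2/8$ at $K=2$ and grows logarithmically. This factor is sharp when there are at least $2K$ classes.

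## 1 INTRODUCTION

When the outputs shown to an LLM judge change, an evaluator must keep its reliability map or replace it. Anonymous (2026) base this decision on simultaneous confidence bounds for the gains of $K$ candidate repairs. Their audit is *label-free*: its allocation across states uses the ranges of the paired losses and never consults a certification label. They derive the allocation that minimizes the largest Hoeffding radius, extend it to multiclass and other losses, and propose adaptive auditing as the next step.

Minimizing a particular radius does not establish that an audit is optimal. Their lower bound covers one repair and binary labels, up to constants. It leaves open whether another estimator, or an allocation that reacts to labels, could certify a menu more cheaply.

Adaptation clearly helps when the labels happen to have little noise. We ask whether it also lowers the budget that suffices for *every* target distribution. The answer depends on whether the repairs share a worst case. With binary labels, a fair coin maximizes the variance of every paired loss. With three classes, such as win, loss and tie, different repairs can have incompatible worst cases. A label-free audit prepares for all of them, while an adaptive audit can learn which one it faces.

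We quantify this effect for finite label sets and independent conditional sampling, with the menu fixed as the radius tends to zero. Our contributions are:

1. As the failure probability also vanishes, we find the label-free and adaptive minimax costs of every menu, with exact constants. The range-based audit is first-order optimal among label-free audits. For binary labels it is first-order optimal among all audits, even with optional stopping.
2. Under squared loss, we determine the supremum of the adaptive saving at every fixed confidence level. We construct $M$-class menus on which it approaches $M/2$ and prove that no menu exceeds this.
3. In the high-confidence regime, we find the sharp limit $\gamma_K$ imposed by menu size. For $d$-dimensional labels under squared loss, the largest saving has order $\min\{d,\log 2K\}$.

## 2 RELATED WORK

**Certified model comparison.** Sawade et al. (2012) choose labels to compare two models. Anonymous (2026) and Balachandran (2026) prove lower bounds in terms of the disagreement of one model pair, tight up to constants and logarithms respectively. We treat menus and exact constants. The high-confidence gap studied here is absent for a single pair.

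**Adaptive stratification.** Learning the allocation of Neyman (1934) from data is well established (Étoré & Jourdain, 2010), as are efficiency bounds for adaptive designs (Armstrong, 2022). Closest to our algorithm, Sarkar & Baichoo (2026) certify a scaling curve using pilot variances and a least favorable mixture of estimands, and give a lower bound at each law. Algorithm 1 follows the same principle. Our contribution is the sharp comparison of worst-case adaptive and label-free costs.

**Adaptivity gaps.** Maiti et al. (2026) separate adaptive from nonadaptive best-arm identification in linear bandits. There, a learner can stop measuring unpromising arms. Our audits must estimate every gain.

**Summing norms and max-stability.** The logarithm in Theorem 3 has a precedent in Banach-space theory. Its proof compares the 2-summing and $(2,1)$-summing norms of a matrix, which can differ by order $\sqrt{\log n}$ on $\ell_\infty^n$ (Jameson, 1987; see also Montgomery-Smith & Talagrand, 1991). We borrow from max-stable sketching the use of random multipliers to turn a Euclidean norm into a maximum (Stoev et al., 2007; Andoni, 2017).

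## 3 METHOD

### 3.1 SETTING AND COST FUNCTIONALS

There are $S$ states with known masses $q_c>0$ and a label set $\mathcal Y$ of size $M$. Querying state $c$ returns an independent label from an unknown law $\eta_c$. A *menu* consists of the states, their masses, a source map $f_s$, and repairs $f_1,\dots,f_K$. For a real-valued loss $\ell$, put

$$D_{ck}(y)=\ell(y,f_s(c))-\ell(y,f_k(c)),\qquad \Delta_k(\eta)=\sum_c q_c\,\mathbb E_{\eta_c}D_{ck}(Y).$$

Let $w_{ck}$ be the range of $D_{ck}$ and $\sigma_{ck}(\eta)\le w_{ck}/2$ its standard deviation. We assume that some $w_{ck}$ is positive.

An *$(r,\delta)$-certificate* is an audit whose output satisfies

$$\Pr_\eta\Big(\max_k|\widehat\Delta_k-\Delta_k|\le r\Big)\ge1-\delta\quad\text{for every }\eta .$$

Given one, deploy the empirically best repair if its estimate exceeds $r$, and otherwise reuse $f_s$. With probability at least $1-\delta$, the gain is at least $\max\{0,\max_k\Delta_k-2r\}$ (Anonymous, 2026, Corollary 1).

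Let $B_{\rm ad}(r,\delta)$ be the smallest $B$ such that some certificate never uses more than $B$ labels. Define $B_{\rm free}(r,\delta)$ likewise for audits whose entire query sequence is chosen before any label is seen. Both classes allow randomization and arbitrary estimators.

With $\mathcal S_K$ the probability simplex, define a monotone norm on arrays $u=(u_{ck})$ and two costs:

$$\Phi(u)=\max_{\lambda\in\mathcal S_K}\sum_c q_c\Big(\sum_k\lambda_ku_{ck}^2\Big)^{1/2},\qquad V_{\rm free}=\Phi(w)^2,\qquad V_{\rm ad}=\max_\eta\Phi(2\sigma(\eta))^2 .$$

Without bounds on individual cell counts, the allocation problem in Theorem 2 of Anonymous (2026) has value $V_{\rm free}/B$.

### 3.2 THE COST OF EVERY MENU

**Theorem 1 (High-confidence certification cost).** *Fix a menu, and let $(B,V)$ be either $(B_{\rm free},V_{\rm free})$ or $(B_{\rm ad},V_{\rm ad})$. As $r\to0$, uniformly in $\delta\in(0,1)$,*

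$$B(r,\delta)\le(1+o(1))\frac{V}{2r^2}\log\frac{2K}{\delta}.\tag{1}$$

*For each $\xi\in(0,1)$ there is $r_0>0$ such that, for all $r\le r_0$ and all $\delta$,*

$$B(r,\delta)\ge c_\xi\frac{V}{2r^2}\Big(\log\frac1\delta-C_\xi\Big),\qquad c_\xi=\frac{(1-\xi)^4}{(1+\xi)^3},\quad C_\xi=\frac2\xi\log\frac2\xi.\tag{2}$$

*Hence $B(r,\delta)\sim V\log(1/\delta)/(2r^2)$ as $r,\delta\to0$. Bound (2) also applies to the worst-case expected number of labels under random stopping.*

Suppose labels are scalar and every $D_{ck}$ is monotone. The fair law on the two extreme labels then gives $2\sigma=w$, so $V_{\rm ad}=V_{\rm free}$. This covers every binary loss, scalar squared loss, and ordinal absolute loss. For these losses, adaptation and stopping cannot improve the high-confidence leading constant of the range-based audit.

### 3.3 THE LARGEST SAVING FROM ADAPTIVITY

Now let $\ell(y,f)=\|y-f\|^2$, where $\mathcal Y$ is a finite Euclidean set of affine dimension $d\ge1$ and predictions lie in its convex hull. We identify its affine hull with $\mathbb R^d$. Multiclass Brier loss is the case $\mathcal Y=\{e_1,\dots,e_M\}$, with $d=M-1$. Define

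$$\omega(a)=\max_{y,y'\in\mathcal Y}\langle a,y-y'\rangle,\qquad g(\mathcal Y)=\min_{P}\max_{a\ne0}\frac{\omega(a)^2}{4\operatorname{Var}_P\langle a,Y\rangle},$$

where $P$ ranges over laws on $\mathcal Y$. Thus $g$ measures how nearly one law can be the worst case in all directions.

**Theorem 2 (Sharp adaptivity gap).** *Under squared loss, the supremum of $V_{\rm free}/V_{\rm ad}$ over all menus is $g(\mathcal Y)$. Moreover, fix any $\delta\in(0,1)$. Every menu satisfies*

$$\limsup_{r\to0}\frac{B_{\rm free}(r,\delta)}{B_{\rm ad}(r,\delta)}\le g(\mathcal Y),$$

*and for every $\varepsilon>0$ some menu has a lower limit of at least $g(\mathcal Y)-\varepsilon$.*

*Proof sketch.* For the upper bound, concentrate a Dirichlet prior near the optimal $P$. One transcript of the adaptive audit then supplies an allocation that, multiplied by $g$, works for every law. For the construction, give each repair an independent random direction and a heavy-tailed movement in each state. The heavy tails make it much harder to cover many repairs than a few. The random directions prevent any label law from being bad for many at once. Appendix A gives the proofs.

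**Proposition 1 (Values of the gap).** *We have $(d+1)/2\le g(\mathcal Y)\le d$. For $M$-class Brier loss, $g=M/2$. If $\operatorname{conv}\mathcal Y$ is centrally symmetric, then $g=d$.*

The last case includes a rubric of $d$ separately graded criteria, whose label set is a product of finite grids.

### 3.4 THE LIMIT IMPOSED BY MENU SIZE

Let $G(\mathcal Y,K)$ be the supremum of $V_{\rm free}/V_{\rm ad}$ over squared-loss menus of $K$ repairs. For independent standard exponentials $E_k$, set

$$\gamma_K=\frac1\pi\Bigg(\mathbb E\sqrt{\frac1K\sum_{k=1}^K\frac1{E_k}}\Bigg)^2 .$$

**Theorem 3 (Sharp menu-size factor).** *Under any loss, every menu of $K$ repairs satisfies $V_{\rm free}\le\gamma_KV_{\rm ad}$. For $M$-class Brier loss with $M\ge2K$, we have $G(\mathcal Y,K)=\gamma_K$. For every label set of dimension $d$,*

$$\tfrac1{15}\min\{d,\gamma_K\}\le G(\mathcal Y,K)\le\min\{g(\mathcal Y),\gamma_K\}.$$

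*Here $\gamma_1=1$, $\gamma_2=\pi^2/8$, and $\gamma_K\sim(\log K)/\pi$.*

### 3.5 PILOT–ALLOCATE–CERTIFY PROTOCOL

One round of adaptation attains (1).

**Algorithm 1: two-stage menu certificate.** Fix $\xi,\delta\in(0,1)$ and a main budget $B_1$.

1. Draw $m=\lceil\log(2^MS/(\xi\delta))/(2\xi^4)\rceil$ pilot labels per state. Let $\widehat\eta$ be their empirical laws.
2. Put $u=\sigma(\widehat\eta)+\xi w$, and let $\lambda$ attain $\Phi(u)$. Choose proportions $p_c\propto q_c(\sum_k\lambda_ku_{ck}^2)^{1/2}$.
3. Draw $n_c=\lceil B_1(p_c+\xi q_c)\rceil$ fresh labels in state $c$, and form the stratified sample means $\widehat\Delta_k$.
4. With $L=\log\{2K/((1-\xi)\delta)\}$ and $\bar w=\max_{c,k}w_{ck}$, report the radius

$$\big(\sqrt{V_{\rm ad}}+2\xi\sqrt{V_{\rm free}}\big)\sqrt{\frac{L}{2B_1}}+\frac{2\bar wL}{3\xi B_1}.\tag{3}$$

This radius is valid at every sample size. The pilot guarantee holds simultaneously for all paired losses, so the pilot labels may also be used to fit the repairs.

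## 4 EXAMPLES AND DISCUSSION

**A three-state example.** Take four classes and three states of equal mass. Repair 1 moves probability between classes 1 and 2 in states 1 and 3. Repair 2 moves probability between classes 3 and 4 in states 2 and 3. Let every nonzero width equal $w_0$, and write $t_k=\sqrt{\lambda_k}$. In state 3 the two variances sum to at most $w_0^2/4$, and either can attain that value. Therefore

$$\sqrt{V_{\rm free}}=\frac{w_0}3\max_t(t_1+t_2+1)=\frac{w_0}3(1+\sqrt2),$$

$$\sqrt{V_{\rm ad}}=\frac{w_0}3\max_t\big(t_1+t_2+\max\{t_1,t_2\}\big)=\frac{w_0}3\sqrt5 .$$

The cost ratio is $(3+2\sqrt2)/5\approx1.166$. No two-repair menu exceeds $\pi^2/8\approx1.234$.

**Label types.** Table 1 specializes Theorem 2.

Table 1: Supremum of the label-saving factor under squared loss, at any fixed $\delta$, as $r\to0$.

| Target label | Factor |
|---|---|
| Binary preference or scalar grade | 1 |
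| Win, loss or tie | 3/2 |
| One of $M$ classes | $M/2$ |
| Rubric of $d$ criteria | $d$ |

**Scope.** The extremal menus are synthetic and large. By Theorem 3, a high-confidence saving of a large factor $x$ requires $e^{\Omega(x)}$ repairs. Our lower bounds concern simultaneous intervals, the objective of the range-based allocation. They do not cover gates that return only a decision, or sampling without replacement near a census. Adaptation may also help more at a particular low-noise law than in the worst case.

## 5 CONCLUSION

For binary labels, the range-based audit has the optimal leading cost as radius and failure probability vanish. For multiclass Brier loss, adaptation can divide the asymptotic worst-case budget by a factor approaching $M/2$, and by no more, at any fixed confidence level. The exact value of $G(\mathcal Y,K)$ for $3\le M<2K$ classes remains open.

## AI USE STATEMENT

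An AI system wrote this paper. The proofs have not been machine-checked, and no experiments were run.

## REFERENCES

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 6:170–176, 1955.

A. Andoni. High frequency moments via max-stability. In *ICASSP*, 2017.

Anonymous. Certified reuse or recalibration of LLM judges after output shift. Submission to ICLR 2027, 2026.

T. B. Armstrong. Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726, 2022.

V. B. Balachandran. Pay only for disagreement: Certified no-regression verdicts for model updates with matching label-complexity bounds. arXiv:2609.17560, 2026.

P. Étoré and B. Jourdain. Adaptive optimal allocation in stratified sampling methods. *Methodol. Comput. Appl. Probab.*, 12:335–360, 2010.

G. J. O. Jameson. Relations between summing norms of mappings on $\ell_\infty^n$. *Math. Z.*, 194:89–94, 1987.

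F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

H. Jung. Über die kleinste Kugel, die eine räumliche Figur einschliesst. *J. Reine Angew. Math.*, 123:241–257, 1901.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 12:363–366, 1960.

A. Maiti, Y. Xu, and K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.

S. J. Montgomery-Smith and M. Talagrand. The Rademacher cotype of operators from $\ell_\infty^N$. *Proc. AMS*, 112:187–194, 1991.

J. Neyman. On the two different aspects of the representative method. *J. Roy. Statist. Soc.*, 97:558–625, 1934.

S. Sarkar and S. Baichoo. Cheap to draw, expensive to trust: Certifying test-time scaling curves. arXiv:2609.40190, 2026.

C. Sawade, N. Landwehr, and T. Scheffer. Active comparison of prediction models. In *NeurIPS*, 2012.

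S. Stoev, M. Hadjieleftheriou, G. Kollios, and M. S. Taqqu. Norm, point, and distance estimation over multiple signals using max-stable distributions. In *ICDE*, 2007.

## A PROOFS

### A.1 PROOF OF THEOREM 1

We first record the optimality conditions behind the uncapacitated allocation of Anonymous (2026).

**Lemma 1.** *Let $u\ge0$ be nonzero, let $\lambda$ attain $\Phi=\Phi(u)$, and put $s_c=(\sum_k\lambda_ku_{ck}^2)^{1/2}$. If $s_c=0$, then $u_{ck}=0$ for all $k$. Omitting such states,*

$$\sum_cq_cu_{ck}^2/s_c\le\Phi\quad\text{for all }k,\text{ with equality if }\lambda_k>0 .$$

*In particular, $p_c=q_cs_c/\Phi$ satisfies $\sum_cq_c^2u_{ck}^2/p_c\le\Phi^2$ for all $k$.*

*Proof.* The function $t\mapsto\sum_cq_c\{(1-t)s_c^2+tu_{ck}^2\}^{1/2}$ on $[0,1]$ is maximal at zero. A state with $s_c=0<u_{ck}$ would increase it by order $\sqrt t$, so there is none. Its derivative at zero is $\frac12(\sum_cq_cu_{ck}^2/s_c-\Phi)\le0$. These derivatives have $\lambda$-average zero, which gives the equality case. □

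**Label-free upper bound.** Apply Lemma 1 to $w$ and take $n_c=1+\lfloor B_1p_c\rfloor$. Hoeffding's inequality and a union bound give radius $\{V_{\rm free}\log(2K/\delta)/(2B_1)\}^{1/2}$ with at most $B_1+S$ labels.

**Adaptive upper bound.** Apply Hoeffding's inequality to every subset of $\mathcal Y$ in every state. With probability at least $1-\xi\delta$, each $\widehat\eta_c$ is within total variation $\xi^2$ of $\eta_c$. On this event, writing $\widehat\mu_{ck}$ for the pilot mean,

$$\sigma_{ck}(\eta)^2\le\mathbb E_{\eta_c}(D_{ck}-\widehat\mu_{ck})^2\le\sigma_{ck}(\widehat\eta)^2+\xi^2w_{ck}^2\le u_{ck}^2 .$$

Condition on such a pilot. By Lemma 1, $\widehat\Delta_k$ has variance at most $v=\Phi(u)^2/B_1$. Its independent centered summands are bounded by $q_cw_{ck}/n_c\le\beta:=\bar w/(\xi B_1)$. Bernstein's inequality gives

$$\Pr\big(|\widehat\Delta_k-\Delta_k|>\sqrt{2vL}+2\beta L/3\big)\le2e^{-L}=(1-\xi)\delta/K .$$

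The triangle inequality gives $2\Phi(u)\le\sqrt{V_{\rm ad}}+2\xi\sqrt{V_{\rm free}}$, so (3) is valid.

The audit uses at most $(1+\xi)B_1+S(m+1)$ labels. Take $\xi=r^{1/3}$. For $B_1$ of order $L/r^2$, the second term in (3) is $O(r^{5/3})$, while $m=o(L/r^2)$ and $L\sim\log(2K/\delta)$. All estimates are uniform in $\delta$, which proves (1).

**Lower bounds.** Assign a base law $\eta^k$ to each repair:

- In the label-free case, $\eta^k_c$ is fair on a maximizer and a minimizer of $D_{ck}$.
- In the adaptive case, every $\eta^k$ is the same maximizer in the definition of $V_{\rm ad}$.

Put $u_{ck}=\sigma_{ck}(\eta^k)$, so that $\Phi^2=\Phi(u)^2=V/4$. In both cases, the expected number of queries to each state under $\eta^k$ does not depend on $k$.

Take $\lambda,s$ from Lemma 1. For $\lambda_k>0$, define

$$h_{ck}=\frac{D_{ck}-\mathbb E_{\eta^k_c}D_{ck}}{s_c\Phi},\qquad I_{ck}=\mathbb E_{\eta_c^k}h_{ck}^2,$$

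with $h_{ck}=0$ if $s_c=0$. Let $\rho=(1+\xi)r$, and choose $r_0$ so that $\rho|h_{ck}|\le\xi$ throughout. By the equality in Lemma 1, the laws

$$\eta_c^{k,\pm}(y)=\eta_c^k(y)\{1\pm\rho h_{ck}(y)\}\tag{4}$$

satisfy $\Delta_k(\eta^{k,\pm})=\Delta_k(\eta^k)\pm\rho$.

Suppose the audit uses at most $B$ labels in expectation. Let $J$ be the sum of $I_{ck}$ over its queries. Since $\sum_k\lambda_kI_{ck}\le\Phi^{-2}$ in every state, some $k$ with $\lambda_k>0$ has $\mathbb E_{\eta^k}J\le B/\Phi^2$. Fix this $k$ and work under $\eta^k$. By Markov's inequality,

$$J\le J_0:=B/\{(1-\xi)\Phi^2\}$$

with probability at least $\xi$. No estimate is within $r$ of both perturbed gains. Hence, for one sign, the event $A$ that $J\le J_0$ and the estimate misses that sign's gain has probability at least $\xi/2$.

For $|x|\le\xi$, Taylor's theorem gives

$$(1+x)^{-\xi}\le1-\xi x+\frac{\xi(1+\xi)}{2(1-\xi)^3}x^2 .$$

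Let $\Lambda$ be the running likelihood ratio of the chosen perturbation against $\eta^k$, and put $\kappa=\xi(1+\xi)\rho^2/\{2(1-\xi)^3\}$. Since $h_{ck}$ is centered, $\Lambda^{-\xi}e^{-\kappa J}$ is a nonnegative supermartingale. Its expectation at stopping is at most one. Hölder's inequality and validity of the certificate give

$$(\xi/2)^{1+\xi}\le(\mathbb E\,1_A\Lambda)^\xi\;\mathbb E\,1_A\Lambda^{-\xi}\le\delta^\xi e^{\kappa J_0}.$$

Taking logarithms and substituting $\Phi^2=V/4$ yields (2). □

This proof used validity only at the at most $2K$ laws in (4). They depend on neither $\delta$ nor the audit.

### A.2 HEAVY-TAILED MENUS

Put $Z_k=E_k^{-1/2}$. For $\lambda\in\mathcal S_K$, let $x^\lambda$ be the random vector with coordinates $\lambda_kZ_k^2$.

**Lemma 2.**

*(a) For $a\in\mathbb R_+^K$, $\mathbb E\max_ka_kZ_k=\sqrt\pi\,\|a\|_2$.*

*(b) $\mathbb E\|x^\lambda\|_1^{1/2}\le\sqrt{\pi\gamma_K}$, with equality for uniform $\lambda$.*

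*(c) $\mathbb E\|x^\lambda\|_2^{1/2}\le3$.*

*(d) $\log(1+K)-1\le\pi\gamma_K\le(\sqrt{1+\log K}+\pi/2)^2$. Also $\gamma_1=1$ and $\gamma_2=\pi^2/8$.*

*Proof.* We have $\Pr(\max_ka_kZ_k\le z)=\exp(-\|a\|_2^2/z^2)$ and $\mathbb EZ_1=\Gamma(1/2)$. This proves (a) and $\gamma_1=1$. The expectation in (b) is concave and symmetric in $\lambda$, so the uniform vector maximizes it.

For the rest, use

$$\frac{\lambda_k}{\lambda_k+t}\le\Pr(x_k^\lambda>t)=1-e^{-\lambda_k/t}\le\min\{1,\lambda_k/t\}.$$

Split $x^\lambda=x'+x''$ with $x'_k=\min\{x_k^\lambda,1\}$. Then

$$\mathbb E\|x'\|_2^2\le\sum_k\int_0^12\lambda_k\,dt=2,\qquad \mathbb E\|x''\|_1^{1/2}\le\sum_k\int_0^\infty\frac{\lambda_k\,dt}{1+t^2}=\frac\pi2 .$$

Since $2^{1/4}+\pi/2<3$, (c) follows.

For uniform $\lambda$, the variable $T=\|x'\|_1$ has mean $\mu\in[\log(1+K),1+\log K]$ and variance at most 2. Thus $\sqrt{\pi\gamma_K}\le\sqrt\mu+\pi/2$. Hölder's inequality gives

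$$\pi\gamma_K\ge(\mathbb E\sqrt T)^2\ge\frac{\mu^3}{\mathbb ET^2}\ge\frac{\mu^3}{\mu^2+2}\ge\mu-1 .$$

Finally, write $(E_1,E_2)=(WU,W(1-U))$ with independent $W\sim\mathrm{Gamma}(2,1)$ and uniform $U$. Then $\mathbb E\{2WU(1-U)\}^{-1/2}=\pi^{3/2}/(2\sqrt2)$, so $\gamma_2=\pi^2/8$. □

**Lemma 3.** *Let $(A_1,\dots,A_K)$ be a finitely valued random tuple, independent of $Z$, with $\omega(A_k)=1$. For $x\in\mathbb R_+^K$, define the random quantity*

$$\Psi(x)=\max_P\sum_k4x_k\operatorname{Var}_P\langle A_k,Y\rangle .$$

*Then*

$$G(\mathcal Y,K)^{-1/2}\le\frac{\sup_\lambda\mathbb E\sqrt{\Psi(x^\lambda)}}{\sqrt{\pi\gamma_K}}.\tag{5}$$

*If $\mathbb E\Psi(x)\le\theta\|x\|_1+\zeta\|x\|_2$ for all $x\ge0$, where $\theta,\zeta\ge0$, then*

$$G(\mathcal Y,K)^{-1/2}\le\sqrt\theta+3\sqrt{\zeta/(\pi\gamma_K)}.\tag{6}$$

*Proof.* Let $Z_k^{(j)}=\min\{j,2^{-j}\lfloor2^jZ_k\rfloor\}$, which increases to $Z_k$. Take the finitely many values of $(Z^{(j)},A)$ as states, with their probabilities as masses. Let $f_s$ be a constant interior point of $\operatorname{conv}\mathcal Y$, and set

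$$f_k=f_s+\tfrac\alpha2Z_k^{(j)}A_k .$$

These are valid predictions for small $\alpha>0$. The paired loss is $\alpha Z_k^{(j)}\langle A_k,y\rangle$ plus a constant, so its width is $\alpha Z_k^{(j)}$.

Choosing uniform $\lambda$ gives

$$\sqrt{V_{\rm free}}/\alpha\ge\mathbb E\Big(\frac1K\sum_k(Z_k^{(j)})^2\Big)^{1/2}\longrightarrow\sqrt{\pi\gamma_K}\quad(j\to\infty).$$

Maximizing over the label law separately in each state gives $\sqrt{V_{\rm ad}}/\alpha\le\sup_\lambda\mathbb E\sqrt{\Psi(x^\lambda)}$. This proves (5). For (6), condition on $Z$, apply Jensen's inequality and $\sqrt{a+b}\le\sqrt a+\sqrt b$, and use Lemma 2(b,c). □

### A.3 PROOF OF THEOREM 2

Write $g=g(\mathcal Y)$, let $P^*$ attain it, and let $\Sigma_P$ be the covariance of $Y$ under $P$.

**The ratio of cost functionals.** Each $D_{ck}$ is affine in $y$. Taking $\eta_c=P^*$ in every state gives $2\sigma_{ck}\ge w_{ck}/\sqrt g$. Hence $V_{\rm free}\le gV_{\rm ad}$.

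For sharpness, let $\mathcal Q=\operatorname{conv}\{aa^\top:\omega(a)=1\}$, a compact set. The continuous function $4\operatorname{tr}(Q\Sigma_P)$ is linear in $Q$ and concave in $P$. The minimax theorem gives

$$\min_{Q\in\mathcal Q}\max_P4\operatorname{tr}(Q\Sigma_P)=\max_P\min_{Q\in\mathcal Q}4\operatorname{tr}(Q\Sigma_P)=1/g .$$

Write a minimizer as a finite convex combination $\sum_{i=1}^n\nu_iv_iv_i^\top$ with $\omega(v_i)=1$. Draw the $A_k$ independently with $\Pr(A_k=v_i)=\nu_i$, and put $W_i=\sum_kx_k1\{A_k=v_i\}$. Since $0\le4\operatorname{Var}_P\langle v_i,Y\rangle\le1$,

$$\mathbb E\Psi(x)\le\frac{\|x\|_1}g+\sum_i\mathbb E\big|W_i-\nu_i\|x\|_1\big|\le\frac{\|x\|_1}g+\sqrt n\,\|x\|_2 .$$

Here $n$ does not depend on $K$, and $\gamma_K\to\infty$. By (6), $G(\mathcal Y,K)\to g$.

**The upper bound at fixed confidence.** We use the inequality of Anderson (1955): for a centered Gaussian $X$ and a symmetric convex set $C$, $\Pr(X+x\in C)\le\Pr(X\in C)$. Consequently, decreasing the covariance in the semidefinite order cannot decrease $\Pr(X\in C)$.

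Let $\Sigma_c(P)$ be the covariance of $(D_{ck}(Y))_k$ under $P$. Linear combinations of paired losses are affine in $y$, so

$$\Sigma_c(P)\preceq g\,\Sigma_c(P^*)\quad\text{for every }P.\tag{7}$$

Put $b=\liminf_{r\to0}r^2B_{\rm ad}(r,\delta)$, which is finite by (1). Take optimal audits along a sequence attaining $b$, and fix $\xi>0$. Give the $\eta_c$ independent Dirichlet priors on the support of $P^*$, with parameters $\xi r^{-2}P^*(y)$.

Given the transcript, including the audit's random seed, the $\eta_c$ remain independent Dirichlet variables. Their parameters sum to $T_c=\xi r^{-2}+N_c$, where $N_c$ counts queries to $c$. Let $\bar\eta_c$ be their means. By Jensen's inequality,

$$\mathbb E\sum_c\|\bar\eta_c-P^*\|_1\le e_r:=\mathbb E\sum_c\|\eta_c-P^*\|_1\to0 .$$

Posterior coverage averages at least $1-\delta$. By Markov's inequality, we can choose for each $r$ a transcript with $\sum_c\|\bar\eta_c-P^*\|_1\le\sqrt{e_r}$ and posterior coverage at least $1-\delta-\sqrt{e_r}$. Along a subsequence, $r^2T_c\to\tau_c\ge\xi$, with $\sum_c\tau_c\le b+S\xi$.

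Represent each Dirichlet variable by normalized independent gamma variables. The central limit theorem and delta method show that, under these posteriors,

$$\frac{\Delta(\eta)-\Delta(\bar\eta)}r\Rightarrow X\sim N(0,\Omega),\qquad\Omega=\sum_c\frac{q_c^2\Sigma_c(P^*)}{\tau_c}.$$

Coverage stays bounded away from zero, so the centers $(\widehat\Delta-\Delta(\bar\eta))/r$ are bounded. Pass to a subsequence on which they converge. The portmanteau theorem for closed sets and Anderson's inequality give

$$\Pr(\|X\|_\infty\le1)\ge1-\delta .$$

For a pair with $w_{ck}>0$, we have $\Omega_{kk}\ge q_c^2w_{ck}^2/\{4g(b+S\xi)\}$. Thus $\Omega\ne0$. Since $\xi$ was arbitrary, the coverage bound also forces $b>0$.

Now, for every $r$, use the fixed counts $n_c=\lceil(1+\xi)^2g\tau_c/r^2\rceil$ and stratified sample means. Consider any sequence $r\to0$ with convergent target laws. By the Lindeberg central limit theorem and (7), $(\widehat\Delta-\Delta)/r$ converges to a centered Gaussian with covariance at most $\Omega/(1+\xi)^2$. The lower limit of its coverage is therefore at least

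$$\Pr(\|X\|_\infty<1+\xi)>1-\delta,$$

where strictness follows from $\Omega\ne0$. The set of target laws is compact, so this label-free audit is an $(r,\delta)$-certificate for all small $r$. Hence

$$\limsup_{r\to0}r^2B_{\rm free}(r,\delta)\le(1+\xi)^2g(b+S\xi).$$

Let $\xi\to0$ and divide by $b$.

**The construction at fixed confidence.** Fix $\xi\in(0,1)$ and a menu with $V_{\rm free}/V_{\rm ad}\ge g-\xi$. Form $R$ disjoint copies, dividing all masses by $R$. Repair $(j,k)$ equals $f_k$ on copy $j$ and the source map elsewhere. Certifying this larger menu at radius $r/R$ is the same as covering all $R$ copies at radius $r$. By (1), applied to each copy at level $\delta/R$, an adaptive audit needs at most

$$(1+o(1))\,R\,V_{\rm ad}\log(2KR/\delta)/(2r^2)\quad\text{labels}.$$

Put $\delta'=R^{\xi-1}$ and $N=c_\xi V_{\rm free}\{\log(1/\delta')-C_\xi\}/(2r^2)$, with $R$ large and $r\le r_0$. Suppose a label-free audit uses at most $(1-\xi)RN$ labels. In each copy, independently, draw a law uniformly from the label-free family (4). Condition on the audit's seed, which fixes its allocation.

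At least $\xi R$ copies receive fewer than $N$ labels. In such a copy, the proof of (2) shows that every estimator fails with probability above $\delta'$ at some law in the family. Its Bayes error is thus at least $\delta'/(2K)$. The laws and observations are independent across copies, so the optimal joint success probability is the product of the optimal individual ones. It is at most

$$\Big(1-\frac{\delta'}{2K}\Big)^{\xi R}\le\exp\Big(-\frac{\xi R^\xi}{2K}\Big).$$

For $R$ large, independently of $r$, this is below $1-\delta$. The larger menu's budget ratio therefore has lower limit at least

$$(1-\xi)c_\xi\,(g-\xi)\,\frac{(1-\xi)\log R-C_\xi}{\log(2KR/\delta)} .$$

Choosing $\xi$ small and then $R$ large makes this exceed $g-\varepsilon$. □

### A.4 PROOF OF PROPOSITION 1

Following Kiefer & Wolfowitz (1960), let $P$ maximize $\det\Sigma_P$, and let $\mu$ be its mean. Moving mass $t$ to a label $y$ changes the covariance to $(1-t)\Sigma_P+t(1-t)(y-\mu)(y-\mu)^\top$. Differentiating the log determinant at zero gives $(y-\mu)^\top\Sigma_P^{-1}(y-\mu)\le d$. By Cauchy–Schwarz, $\omega(a)^2\le4d\operatorname{Var}_P\langle a,Y\rangle$, so $g\le d$.

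The quantity $g$ is affine invariant. Choose coordinates with $\Sigma_{P^*}=I$, so that $g=\operatorname{diam}(\mathcal Y)^2/4$. Any ball containing $\mathcal Y$ has squared radius at least $\operatorname{tr}\Sigma_{P^*}=d$. By Jung (1901), some such ball has squared radius at most $d\operatorname{diam}(\mathcal Y)^2/\{2(d+1)\}$. Thus $g\ge(d+1)/2$. Under central symmetry, radius $\operatorname{diam}(\mathcal Y)/2$ suffices, so $g\ge d$.

Finally, under the uniform law on $M$ labels, the two labels extreme in direction $a$ contribute at least $\omega(a)^2/(2M)$ to the variance. Hence $g\le M/2$, which matches the lower bound when $d=M-1$. □

### A.5 PROOF OF THEOREM 3

**Upper bound.** Fix a nonzero $t\in\mathbb R_+^K$. In each state, choose a repair maximizing $t_kw_{ck}$ and use the fair law on its two extreme labels. Taking $\lambda_k=t_k^2/\|t\|_2^2$ in the definition of $V_{\rm ad}$ gives

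$$\sum_cq_c\max_kt_kw_{ck}\le\|t\|_2\sqrt{V_{\rm ad}} .$$

Let $\lambda^*$ attain $\Phi(w)$, substitute $t_k=\sqrt{\lambda_k^*}Z_k$, and take expectations. Lemma 2(a,b) gives $\sqrt{\pi V_{\rm free}}\le\sqrt{\pi\gamma_KV_{\rm ad}}$. The bound $G\le g$ is part of Theorem 2.

**Sharpness for $M\ge2K$.** In Lemma 3, take $A_k=(e_{2k-1}-e_{2k})/2$. Then $4\operatorname{Var}_P\langle A_k,Y\rangle\le P(e_{2k-1})+P(e_{2k})$. The pairs are disjoint, so $\Psi(x)\le\max_kx_k$. By Lemma 2(a), $\mathbb E\sqrt{\Psi(x^\lambda)}\le\sqrt\pi$ for every $\lambda$. Now (5) gives $G\ge\gamma_K$.

**General label sets.** Lemma 3 depends only on the linear functionals $\langle A_k,\cdot\rangle$, so we may specify them in any coordinates. Choose coordinates in which the unit ball is the minimum-volume ellipsoid containing $\mathcal Y-\mathcal Y$. By John (1948), there are unit vectors $v_i\in\mathcal Y-\mathcal Y$ and probabilities $\nu_i$ with $\sum_i\nu_iv_iv_i^\top=I/d$. Each has $\omega(v_i)=1$. Every law $P$ satisfies $\operatorname{tr}\Sigma_P=\frac12\mathbb E\|Y-Y'\|^2\le\frac12$, where $Y'$ is an independent copy of $Y$.

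Draw the $A_k$ independently from $\nu$. Then

$$\Psi(x)\le2\Big\|\sum_kx_kA_kA_k^\top\Big\|_{\rm op}\le\frac{2\|x\|_1}d+2\Big\|\sum_kx_k(A_kA_k^\top-I/d)\Big\|_F .$$

By independence, the last norm has second moment at most $\|x\|_2^2$. Apply (6) with $\theta=2/d$ and $\zeta=2$. Since $(\sqrt2+3\sqrt{2/\pi})^2<15$, we obtain $G\ge\min\{d,\gamma_K\}/15$. The values and growth of $\gamma_K$ follow from Lemma 2(d). □
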